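# Sharp Oracle Complexity of Multiobjective Duality for Convex-Linear Problems with Zero Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract** Wanka and Boţ attached a conjugate vector dual to the minimization of $m$ convex functions of $n$ variables under linear cone constraints. They proved strong duality for a right-hand side $b\neq0$. We treat $b=0$, where their theorem fails. Under Slater's condition, for objectives that are finite at the origin and bounded on their domains, the primal and dual image sets still have distance zero.

Our main result determines the cost of closing the gap. Fix $m\ge3$, let $n\ge2m-2$, and let the objectives be 1-Lipschitz on the unit ball. For small $\varepsilon$, the worst-case number of subgradient queries needed to find a primal-dual pair with gap at most $\varepsilon$ in every component is
$$\Theta\big(\min\{n,\varepsilon^{-2}\}\,\varepsilon^{-(m-2)/2}\big),$$
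for deterministic and randomized methods alike. For $b\ne0$ a single scalar problem suffices.

As an application, consider exchange economies with a fixed number $m\geq 3$ of traders and $l$ goods, where $2m-2\le l\le1/\varepsilon$. For normalized concave utilities with a small fixed rate of nonsatiation, the query complexity of an $\varepsilon$-Walrasian equilibrium is $\Theta(l\,\varepsilon^{-(m-2)/2})$.

**Key words** multiobjective duality – conjugate duality – duality gap – oracle complexity – Walrasian equilibrium

## 1 Introduction

Vector dual problems whose values can be compared directly with primal values go back to Gale, Kuhn and Tucker [8] and Isermann [13] in the linear case. Wanka and Boţ [21] obtained such a dual for convex objectives and linear cone constraints. Its $i$-th component contains only the conjugate of the $i$-th objective and a multiplier term $\delta_i^Tb$. Under Slater's condition every properly efficient value is a dual value, provided that $b\neq0$.

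The difficulty at $b=0$ is well known (cf. Dörfler and Löhne [5]). It has been avoided by changing the dual, through a set-valued objective (Hamel et al. [10]), additional variables (Boţ, Grad and Wanka [1]) or a different ordering cone (Heyde [11]).

We keep the dual and ask whether its gap can be closed at $b=0$, and at what cost. For $b\ne0$ the multiplier terms shift value freely between the components. For $b=0$ each component has to balance on its own. An exchange economy is a problem of this kind, and a pair without gap gives a Walrasian equilibrium. The economic ideas behind this connection are the welfare weights of Negishi [17] and the dual efficiency of Luenberger [16].

For a scalar convex problem the query complexity was determined by Nemirovski and Yudin [19]. For Brouwer fixed points on a $d$-dimensional grid of side $N$, with $d\ge2$, it is of order $N^{d-1}$ (Hirsch, Papadimitriou and Vavasis [12], Chen and Deng [3], Chen and Teng [4]). Applied to the weights, this suggests solving $\varepsilon^{-(m-2)}$ scalar problems, provided that their solutions depend on the weights in a Lipschitz way. For economies, Papadimitriou and Yannakakis [20] gave lower bounds in terms of the number of goods for methods that observe excess demand. Garg, Tao and Végh [9] approximate equilibria for a fixed number of traders with piecewise linear utilities by running through a grid of utility vectors. We know of no matching bounds for a fixed number of objectives or traders.

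We obtain such bounds, without logarithmic loss, in three steps.

1. For a suitable scalarization, interpolating primal-dual solutions causes only a second-order error, even for nonsmooth objectives. This halves the exponent. The scalarization is close in spirit to Dudley's approximation of convex bodies [6].
2. Neighbouring scalar problems can be solved, with dual certificates, by $O(n)$ queries each on average.
3. For the lower bound, each value of a discrete Brouwer function is hidden behind its own convex minimization problem.

Only queries are counted. Computation between queries is free.

## 2 Problem formulation

Let $m\ge2$, and let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex, with domains $D_i$ and conjugates $f_i^*$. Let $K_0\subseteq\mathbb R^n$ and $K_1\subseteq\mathbb R^l$ be closed convex cones with dual cones $K_0^*$ and $K_1^*$. The problems of [21] are
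$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}\ F(x)=(f_i(x))_{i=1}^m,\qquad \mathcal A=\{x\in K_0:Ax+b\in-K_1\},$$
$$(P^*)\qquad \operatorname*{v-max}_{(p,\delta)\in\mathcal B}\ G(p,\delta),\qquad g_i(p,\delta)=-f_i^*(p_i)-\delta_i^Tb .$$
Here $(p,\delta)\in\mathcal B$ means that, for some weights $\lambda_i>0$ and $\gamma=\sum_i\lambda_i\delta_i$,
$$\gamma\in-K_1^*,\qquad \sum_i\lambda_ip_i-A^T\gamma\in K_0^* .\tag{1}$$
Young's inequality gives weak duality in the form
$$\sum_i\lambda_i\big(f_i(x)-g_i(p,\delta)\big)\ge0\qquad(x\in\mathcal A).\tag{2}$$

*Slater's condition* asks for an $x'\in K_0\cap\operatorname{int}\bigcap_iD_i$ with $Ax'+b\in-\operatorname{int}K_1$. By [21, Theorem 1] it implies, for positive weights and a finite infimum,
$$\inf_{x\in\mathcal A}\lambda^TF(x)=\max\Big\{-\sum_i\lambda_if_i^*(p_i)-\gamma^Tb:\ (p,\gamma)\text{ satisfies (1)}\Big\}.\tag{3}$$

**Definition 1** *Points $x\in\mathcal A$ and $(p,\delta)\in\mathcal B$ form an $\varepsilon$-pair if $f_i(x)\le g_i(p,\delta)+\varepsilon$ for all $i$.*

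By (2), an $\varepsilon$-pair certifies that no admissible point improves all objectives by more than $\varepsilon$. The $0$-pairs are exactly the pairs with $F(x)=G(p,\delta)$.

For $b=0$ we omit $\delta$. Then $g_i=-f_i^*(p_i)$, and $p$ is admissible if and only if
$$\sum_i\lambda_ip_i\in\mathcal C:=K_0^*-A^TK_1^*$$
for some positive weights. Every $q\in\mathcal C$ satisfies $q^Tx\ge0$ on $\mathcal A$. Hence a $0$-pair satisfies
$$p_i\in\partial f_i(x),\qquad p_i^Tx=0\qquad(i=1,\dots,m).\tag{4}$$

In Sections 3 to 5 we assume

**(H)** $b=0$, Slater's condition holds, $f_i(0)=0$ and $|f_i|\le1$ on $D_i$ for all $i$.

Objectives that are finite at $0$ and bounded on their domains can always be normalized in this way. We put $X=\mathcal A\cap\bigcap_iD_i$ and $d=m-1$.

A method knows the constraints and the domains. A *query* at $x\in\bigcap_iD_i$ returns $F(x)$ and one subgradient of each $f_i$ at $x$.

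**Definition 2** *A Lipschitz instance is a problem satisfying Slater's condition in which each $D_i$ is the closed Euclidean unit ball and all returned subgradients have norm at most $1$. We write $\mathcal N_m(n,\varepsilon)$ for the least $M$ such that some randomized method, using at most $M$ queries, finds an $\varepsilon$-pair with probability at least $2/3$ for every Lipschitz instance with $b=0$.*

Such an instance satisfies (H) after subtracting $F(0)$. Throughout, $0<\varepsilon\le1$, $|\cdot|$ is the Euclidean norm, and $\mathbf 1=(1,\dots,1)^T$. Unless stated otherwise, constants in $O$, $\Omega$ and $\Theta$ depend only on $m$.

## 3 The scalarized problems and their duals

Put $\eta=\varepsilon/(32m)$ and $\Lambda=\{\lambda\in\mathbb R^m:\lambda_i\ge\eta,\ \sum_i\lambda_i=1\}$. For $r,y\in\mathbb R^m$ define
$$\psi(r,y)=\max_{\lambda\in\Lambda}\big\{\lambda^Ty-\tfrac12|\lambda-r|^2\big\}.$$
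In $y$, this function is nondecreasing and 1-Lipschitz for the maximum norm. Moreover, $\psi(r,y)+\frac12|r|^2$ is jointly convex, being a maximum of affine functions.

With $\Phi(r,x)=\psi(r,F(x))$ we consider
$$(P_r)\qquad v(r)=\inf_{x\in X}\Phi(r,x).$$
Since $\Lambda$ is compact, the convex-concave minimax theorem [7] gives
$$v(r)=\max_{\lambda\in\Lambda}\Big\{\inf_{x\in X}\lambda^TF(x)-\tfrac12|\lambda-r|^2\Big\}.\tag{5}$$
The expression in braces is jointly concave in $(\lambda,r)$, and becomes affine in $r$ on adding $\frac12|r|^2$. Therefore
$$v\text{ is concave},\qquad v+\tfrac12|\cdot|^2\text{ is convex}.\tag{6}$$

**Definition 3** *An $\alpha$-solution of $(P_r)$ is a tuple $(x,y,\lambda,q,c)$, with $q_i\in\mathbb R^n$ and $c_i\in\mathbb R$, such that*
$$x\in X,\quad F(x)\le y\le\mathbf 1,\quad\lambda\in\Lambda,\quad\sum_iq_i\in\mathcal C,\quad c_i\le-\lambda_if_i^*(q_i/\lambda_i),\tag{7}$$
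$$\psi(r,y)-\sum_ic_i+\tfrac12|\lambda-r|^2\le\alpha.\tag{8}$$

For such a tuple put $p_i=q_i/\lambda_i$ and $\Delta_i=y_i-c_i/\lambda_i$. Then $p$ is admissible to $(P^*)$ and $f_i(x)-g_i(p)\le\Delta_i$. Also $\Delta_i\ge-1$, because $f_i^*\ge-f_i(0)=0$.

**Lemma 1**

*(a) An $\alpha$-solution of $(P_r)$ exists for every $r$ and every $\alpha>0$.*

*(b) Take $\alpha$-solutions of problems $(P_{r^k})$ and convex coefficients $\theta_k$, and let $r=\sum_k\theta_kr^k$. The corresponding combination of the tuples is an $\alpha'$-solution of $(P_r)$, where $\alpha'=\alpha+\frac12\sum_k\theta_k|r^k-r|^2$.*

*(c) Every $\alpha$-solution satisfies $\lambda^T\Delta\le\alpha$. If $r_i\le\max_jr_j-4$, it also satisfies $\lambda_i\le\eta+\alpha$.*

*Proof* (a) Take $x$ with $\Phi(r,x)\le v(r)+\alpha$, a maximizer $\lambda$ in (5) and a maximizer $p$ in (3). Put $y=F(x)$, $q_i=\lambda_ip_i$ and $c_i=-\lambda_if_i^*(p_i)$.

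(b) The function $\lambda_if_i^*(q_i/\lambda_i)=\sup_{x\in D_i}\{q_i^Tx-\lambda_if_i(x)\}$ is jointly convex in $(\lambda_i,q_i)$. So (7) defines a convex set. The left side of (8) becomes jointly convex in $(r,y,\lambda,c)$ on adding $\frac12|r|^2$. Jensen's inequality gives the claim.

(c) Write $H(\lambda)=\lambda^Ty-\frac12|\lambda-r|^2$. The left side of (8) equals
$$\big(\max_\Lambda H-H(\lambda)\big)+\lambda^T\Delta .$$
Both summands are nonnegative, the second by (2). Hence each is at most $\alpha$.

If $r_j-r_i\ge4$, move the mass $\theta=\lambda_i-\eta$ from coordinate $i$ to coordinate $j$. This raises $H$ by
$$\theta\,(y_j-y_i+r_j-r_i+\eta-\lambda_j)\ge\theta .$$
So $\theta\le\alpha$. □

## 4 Duality for a zero right-hand side

The next proof combines Negishi's use of weights [17] with the divide-and-conquer search for fixed points (cf. [3], [12]).

**Lemma 2** *An $\varepsilon$-pair can be constructed from arbitrary $\eta$-solutions of adaptively chosen problems $(P_{r^1}),\dots,(P_{r^S})$. For $m\ge3$ one can arrange that $S=O(\varepsilon^{-(m-2)/2})$ and $|r^{j+1}-r^j|^2\le\eta$ for all $j$.*

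*Proof* Identify $\mathbb R^d$ with $\{r:r_m=0\}$. Divide $Q=[-7,7]^d$ into $N^d$ equal cells, where $N$ is the least power of two for which the cells have diameter at most $\sqrt\eta$. Thus $N=O(\varepsilon^{-1/2})$.

Suppose first that an $\eta$-solution is given at every grid point. Interpolate the tuples multilinearly on the cells. By Lemma 1(b) we obtain a $2\eta$-solution of $(P_r)$ that depends continuously on $r\in Q$. Define
$$U_i(r)=\min\{\Delta_i(r),1\}+\big(\max_jr_j-r_i-4\big)_+,\qquad V(r)=\big(U_i(r)-U_m(r)\big)_{i=1}^d .$$

If $V(r)=0$, all $U_i(r)$ equal $\lambda^TU(r)$. The second summand of $U_i$ is at most $10$, and by Lemma 1(c) it vanishes unless $\lambda_i\le3\eta$. Consequently
$$\min\{\Delta_i,1\}\le\lambda^TU\le2\eta+30m\eta<\varepsilon\qquad\text{for all }i .$$
So every zero of $V$ yields an $\varepsilon$-pair.

Let $r\in\partial Q$, and let $r_i$ and $r_j$ be the smallest and largest of its $m$ coordinates. Then $r_j-r_i\ge7$, so $U_i\ge2>U_j$. Hence no convex combination of $U(r)$ and $-r$ has all coordinates equal. Thus $V$ is homotopic to $-\mathrm{id}$ without zeros on $\partial Q$, and its Brouwer degree on $Q$ is nonzero.

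To find a zero, we request tuples only when they are needed and keep them once chosen. On a face of a cell, $V$ depends only on the tuples at the vertices of that face. Start with the grid points of $\partial Q$.

Given a cube of nonzero degree, request the tuples on its $d$ middle hyperplanes. If $V$ has a zero there, stop. Otherwise, by additivity, one of the $2^d$ subcubes has nonzero degree. It can be identified from the known boundary values, and we continue with it. When a single cell remains, $V$ is known on all of it and has a zero there.

For $d\ge2$, stage $k$ requests $O((N2^{-k})^{d-1})$ grid points. They form a connected subgraph of the grid, at a distance of $O(N2^{-k})$ edges from any point of the preceding stage. So all requested points can be visited by a walk of length $O(N^{d-1})=O(\varepsilon^{-(m-2)/2})$. □

**Theorem 1** *Assume (H).*

*(a) For every $\varepsilon>0$ there are admissible $x$ and $p$ with $\|F(x)-G(p)\|_\infty\le\varepsilon$.*

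*(b) Suppose also that $X$ is compact, that each $f_i$ is lower semicontinuous, and that $0\in\operatorname{int}D_i$ for all $i$. Suppose that a nonzero $\lambda\ge0$ is strictly positive whenever $\lambda^TF$ has a minimizer $x$ on $X$ with $F(x)\le F(0)$. Then $F(x)=G(p)$ for some admissible $x$ and $p$.*

*Proof* (a) Lemmas 1(a) and 2 give an $\varepsilon$-pair. Replacing $p_i$ by $\theta p_i$ and $\lambda_i$ by $\lambda_i/\theta$, for $0<\theta\le1$, preserves admissibility. The function $\theta\mapsto-f_i^*(\theta p_i)$ is finite, concave and upper semicontinuous on $[0,1]$, hence continuous. Its value at $0$ is $\inf f_i\le f_i(x)$. So a component with $g_i>f_i(x)+\varepsilon$ can be lowered to $f_i(x)+\varepsilon$.

(b) Take $\varepsilon$-pairs with $\varepsilon\to0$ and weights summing to one. They satisfy $f_i^*(p_i)\le2$. This bounds $p_i$, because $f_i\le1$ near $0$. A limit point $(x,p,\lambda)$ satisfies $f_i(x)\le-f_i^*(p_i)\le f_i(0)$, and $q=\sum_i\lambda_ip_i$ satisfies $q^Tx'\ge0$ on $\mathcal A$.

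By Young's inequality, $x$ minimizes $\lambda^TF$ on $X$. Hence $\lambda$ is strictly positive. Applying (3) to the single linear function $x'\mapsto q^Tx'$ gives $q\in\mathcal C$. So $(x,p)$ is a $0$-pair. □

*Remark 1* Without a further condition, $0$-pairs need not exist. Take $\mathcal A=\mathbb R$, $f_1=|x-\frac13|$ and $f_2=|x-\frac23|$ on $[-1,1]$. At $x=0$, condition (4) gives $p_1=p_2=-1$, which is not admissible. At $x\neq0$ it gives $p_1=p_2=0$, but the functions have no common minimizer.

## 5 The upper bound

In this section $X$ is compact, and queries can be answered at all its points. We begin with a query at $0$.

Let $\check f_i$ be the maximum of the affine minorants of $f_i$ returned so far, restricted to $D_i$. Define $\check\Phi\le\Phi$ and $\check v\le v$ from these functions. Then (3), (5) and (6) hold for them, and $\check\Phi(r,x)+\frac12|r|^2$ is jointly convex.

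Call $r$ *solved* if some queried $x\in X$ has $\Phi(r,x)\le\check v(r)+\eta$. An $\eta$-solution of $(P_r)$ is then available without further queries. Indeed, choose $\lambda$ and $p$ as in Lemma 1(a) for the functions $\check f_i$. Put $y=F(x)$ and $c_i=-\lambda_i\check f_i^*(p_i)$, and use $\check f_i^*\ge f_i^*$.

Suppose a query at $x^0$ returns subgradients $a_i$. Let $\lambda$ attain the maximum in $\psi(r,F(x^0))$ and put $a=\sum_i\lambda_ia_i$. From then on,
$$\check\Phi(r,x)\ge\Phi(r,x^0)+a^T(x-x^0)\qquad(x\in X).\tag{9}$$

Integrals below refer to the uniform probability measure on $X$ in its affine hull. For $x^0\in X$, $0<\theta\le1$ and $g\ge0$,
$$\int g(x)\,dx\ge\theta^n\int g\big(x^0+\theta(x-x^0)\big)\,dx.\tag{10}$$
We also use Grünbaum's inequality in the following form [15]: for a log-concave probability density, every closed halfspace containing the barycentre has probability at least $1/e$.

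The next lemma records two classical methods with their certificates (cf. [18], [19]).

**Lemma 3** *A given $r$ can be solved by $O(n\log(1/\eta))$ queries. In a Lipschitz instance it can also be solved by $O(\eta^{-2})$ queries.*

*Proof* Let $x^k$ be the points queried for $r$, let $a^k$ be the corresponding vectors in (9), and put $\Phi_0=\min_k\Phi(r,x^k)$.

For the first claim, always query the barycentre of
$$\{x\in X:(a^k)^T(x-x^k)<0\text{ for all earlier }k\}.$$
After $O(n\log(1/\eta))$ steps this set has measure less than $\theta^n$, where $\theta=\eta/3$. So for each $x\in X$ there is an $x'\in X$ with $(1-\theta)x+\theta x'$ outside it. By (9) and convexity,
$$\Phi_0\le(1-\theta)\check\Phi(r,x)+\theta(\Phi_0+2).$$
This gives $\Phi_0\le\check v(r)+\eta$.

For the second claim, $M$ projected subgradient steps from $0$, with step size $M^{-1/2}$, give $\sum_k(a^k)^T(x^k-x)\le\sqrt M$ on $X$. Averaging (9) gives $\Phi_0\le\check v(r)+M^{-1/2}$. □

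Along a walk, the logarithm has to be paid only once.

**Lemma 4** *Let $r^1,\dots,r^S$ be presented one after another, with $|r^{j+1}-r^j|^2\le\eta$. They can be solved in turn by a total of $O(nS+n\log(1/\eta))$ queries.*

*Proof* Solve $r^1$ by Lemma 3. Put $\beta=5n/\eta$. For the current functions $\check f_i$ define
$$\phi_r=\check\Phi(r,\cdot)-\check v(r),\qquad Z(r)=\int e^{-\beta\check\Phi(r,x)}dx,$$
$$W(r)=-\log\int e^{-\beta\phi_r}dx=-\log Z(r)-\beta\check v(r).$$
The function $\phi_r$ is convex with minimum $0$, so $W\ge0$. If $r$ is solved, then $\phi_r\le3$ on $X$. Applying (10) at a minimizer, with $\theta=\eta$, gives
$$W(r)\le n\log(1/\eta)+15n\qquad\text{for solved }r.\tag{11}$$

*Queries at one parameter.* At each $r=r^j$, $j\ge2$, query the barycentre $\bar x$ of the current density proportional to $e^{-\beta\phi_r}$. Call the query successful if $\Phi(r,\bar x)\le\check v(r)+\eta$, with $\check v$ taken before the query. Repeat until a query is successful. Then $r$ is solved.

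By (10) and convexity, $t^n\int e^{-t\phi_r}dx$ is nondecreasing in $t>0$. Differentiating at $t=\beta$ shows that the mean of $\phi_r$ under our density is at most $n/\beta=\eta/5$ (cf. Kalai and Vempala [14]). So $\phi_r\le4\eta/5$ with probability at least $3/4$.

The halfspace $a^T(x-\bar x)\ge0$ has probability at least $1/e$. By (9), an unsuccessful query therefore raises $\check\Phi(r,\cdot)$ by at least $\eta/5$ on a set of probability at least $1/e-1/4>1/9$. On this set the integrand of $Z(r)$ is at least halved. Hence $-\log Z(r)$ grows by at least $1/18$. Since $\check\Phi\le\Phi$, this happens only finitely often.

*Passing to the next parameter.* Let $r$ be solved, let $|r'-r|^2\le\eta$, and put $r''=2r-r'$. Let $x''$ minimize $\check\Phi(r'',\cdot)$. Joint convexity of $\check\Phi+\frac12|r|^2$ and concavity of $\check v$ give
$$\phi_r\Big(\frac{x+x''}2\Big)\le\frac12\phi_{r'}(x)+\frac\eta2\le\phi_{r'}(x)+\frac\eta2 .$$
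By (10) with $\theta=1/2$, it follows that $W(r')\ge W(r)-4n$.

The error $E=v-\check v$ is nonnegative, and $E-\frac12|\cdot|^2$ is concave by (6). Thus
$$E(r')\le E(r')+E(r'')\le2E(r)+\eta\le3\eta .$$
So $\beta\check v(r')$ grows by at most $15n$ during the work at $r'$.

*Summation.* Let $M_j$ be the number of queries at $r^j$, and let $W_j$ be the value of $W(r^j)$ just after them. We have shown that
$$W_j\ge W_{j-1}+\frac{M_j-1}{18}-19n\qquad(j\ge2).$$
Summing and using $W_1\ge0$ and (11) completes the proof. □

**Theorem 2** *Let $m\ge3$, assume (H), and let $X$ be compact with queries available on $X$. A deterministic method finds an $\varepsilon$-pair with $O(n\,\varepsilon^{-(m-2)/2})$ queries. For Lipschitz instances, $O(\min\{n,\varepsilon^{-2}\}\,\varepsilon^{-(m-2)/2})$ queries suffice.*

*Proof* Combine Lemma 2 with Lemma 4, or with the second part of Lemma 3. □

*Remark 2* For a Lipschitz instance with $b\ne0$, apply the methods of Lemma 3 to the weighted sum with $\lambda_i=1/m$. They give $x$, $(p,\gamma)$ and known numbers $\Delta_i\ge f_i(x)+f_i^*(p_i)+\gamma^Tb$ whose mean $\bar\Delta$ is at most $\varepsilon$. As in [21], the multipliers
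$$\delta_i=\gamma+(\bar\Delta-\Delta_i)\,b/|b|^2$$
redistribute the gap and produce an $\varepsilon$-pair. So $O(\min\{n\log(2/\varepsilon),\varepsilon^{-2}\})$ queries suffice.

## 6 The lower bound

**Theorem 3** *For every $m\ge3$ there is an $\varepsilon_0>0$ such that, for all $n\ge2m-2$ and $0<\varepsilon\le\varepsilon_0$,*
$$\mathcal N_m(n,\varepsilon)=\Theta\big(\min\{n,\varepsilon^{-2}\}\,\varepsilon^{-(m-2)/2}\big).$$
*The upper bound is attained deterministically. The lower bound holds even if $\mathcal A=\mathbb R^n$ and $f_1,\dots,f_{m-1}$ are known in advance.*

A *Brouwer function* is a map $\omega:\{1,\dots,N\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ such that $k+\omega(k)$ stays in the grid, and $\|\omega(k)-\omega(k')\|_\infty\le1$ whenever $\|k-k'\|_\infty\le1$. Such a map has a zero. Chen and Teng [4, Theorem 2.2] proved that, for fixed $d\ge2$, every randomized method for finding one needs $\Omega(N^{d-1})$ expected evaluations in the worst case.

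**The vector field.** Extend $\omega$ to $\mathbb Z^d$ by clipping each coordinate to $[1,N]$. Fix a $C^2$ function $\chi\ge0$ that vanishes outside $(-1,1)^d$ and whose integer translates sum to one. Fix a constant $R$, depending only on $m$, so large that $2(\varrho+1)\le R$ for $\varrho=16\sqrt{dR}$. Put
$$L=4d,\qquad\mu=\frac1{16R},\qquad h=\frac1{4N},\qquad w(s)=-\kappa h^2\sum_{k\in\mathbb Z^d}\chi(s/h-k)\,\omega(k).$$
Choose $\kappa>0$, depending only on $m$, such that $L\kappa\le\mu$ and each $Lw_i$ has gradient norm at most $1/4$ and Hessian norm at most $2\mu$. For small $\varepsilon$, let $N$ be the largest integer with
$$\kappa h^2>56\,d\,\varepsilon .\tag{12}$$
Then $N=\Theta(\varepsilon^{-1/2})$.

Opposite unit vectors never occur together in the sum defining $w(s)$. Hence
$$\|w(s)\|_1=\kappa h^2\quad\text{unless }\omega(k)=0\text{ for some }k\text{ with }\|k-s/h\|_\infty<1.\tag{13}$$
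By the boundary condition on $\omega$, $w_i(s)>0$ implies $s_i>0$, and $w_i(s)<0$ implies $s_i<1/4$. So
$$s_iw_i(s)\ge-\tfrac14|w_i(s)|.\tag{14}$$

For $s,t\in\mathbb R^d$ define
$$\varphi(s,t)=\mu|s|^2+L\|t-\mathbf 1-w(s)\|_\infty,\qquad\varphi_0(s,t)=\mu|s|^2+L\|t-\mathbf 1\|_\infty .$$
The function $\varphi$ is convex, being the maximum of the convex functions $\mu|s|^2\pm L(t_i-1-w_i(s))$. Also $|\varphi-\varphi_0|\le\mu h^2$.

**Hiding the field.** Let $T\ge0$ be an integer with $(2d+1)^dT\le h^{-4}$. Write $[k]$ for the residue class of $k\in\mathbb Z^d$ modulo $2d+1$, and introduce variables $z_{[k],j}$ for $1\le j\le T$. Given signs $\sigma_{kj}\in\{\pm1\}$, put
$$\Psi(s,t,z)=\varphi_0(s,t)+\max_{|hk|\le2R,\ j\le T}\big\{\mu\big(dh^2-|s-hk|^2\big)+\sigma_{kj}z_{[k],j}\big\},\tag{15}$$
with $\Psi=-\infty$ if $T=0$. The quadratic terms in $s$ cancel, so $\Psi$ is convex.

On the ball of radius $R$ in the variables $x=(s,t,z)$, our objectives are
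$$f_i=s_i+|t_i-1|\quad(i\le d),\qquad f_m=-\sum_{i=1}^ds_i+\max\{\varphi,\Psi\}.\tag{16}$$
For $|s|\le R$, both $\varphi$ and $\max\{\varphi,\Psi\}$ are Lipschitz with constant $1/2$ in $s$, $L$ in $t$ and $1$ in $z$.

For every $s$ there is a $z$ such that
$$\|z\|_\infty\le h^2\qquad\text{and}\qquad\Psi(s,t,z)\le\varphi(s,t)\ \text{ for all }t.\tag{17}$$
Indeed, the indices $k$ in (15) with $|s/h-k|^2\le2d+2$ lie in distinct residue classes, because $2\sqrt{2d+2}<2d+1$. For them put $z_{[k],j}=-\sigma_{kj}(d+1)\mu h^2$, and set the other coordinates to zero. Then every term of the maximum in (15), for near or distant $k$, is at most $-\mu h^2$.

Call $x'=(s',t',z')$ a *test point* if $|(s',t')|\le\varrho$ and $\|z'\|_\infty\le h^2$. Its norm is at most $\varrho+1\le R/2$. Call a point $x$ of the ball *balanced* if

- (i) $f_i(x)\le f_i(0)+\varepsilon$ for all $i$;
- (ii) for every test point $x'$ and all $\tau_1,\dots,\tau_m\in(0,2]$, there is an $i$ with $f_i(x)\le f_i(\tau_ix')+\varepsilon$.

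**Lemma 5** *Let $\varepsilon\le1/(4m)$. If $(s,t,z)$ is balanced, then $\omega(k)=0$ for some $k$ with $\|k-s/h\|_\infty<1$.*

*Proof* Write $w=w(s)$ and $\vartheta=\|t-\mathbf 1-w\|_\infty$. Summing (i) gives $\mu|s|^2+L\vartheta\le6d$. So $|s|\le10\sqrt{dR}$ and $\vartheta\le3/2$. Put
$$s_i'=s_i+\tfrac14|w_i|-2\vartheta-4\varepsilon,\qquad t'=\mathbf 1+w,$$
and choose $z'$ for $s'$ by (17). Then $x'=(s',t',z')$ is a test point, and $\frac12\le t_i'\le\frac32$.

For $i\le d$, (14) gives $t_i'(s_i+|w_i|-\vartheta-2\varepsilon)\ge s_i'$. With $\tau_i=1/t_i'$ we obtain
$$f_i(\tau_ix')=s_i'/t_i'\le s_i+|w_i|-\vartheta-2\varepsilon\le f_i(x)-2\varepsilon .$$
Taking $\tau_m=1$, the index in (ii) must therefore be $m$. Since $\varphi(s,t')=\varphi(s,t)-L\vartheta$,
$$-\varepsilon\le f_m(x')-f_m(x)\le-\sum_i(s_i'-s_i)+\tfrac12\|s'-s\|_1-L\vartheta\le-\tfrac18\|w\|_1+6d\varepsilon .$$
Hence $\|w\|_1\le56d\varepsilon$. Now use (12) and (13). □

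The sign counting in the next proof is a device from scalar lower bounds (cf. [2], [19]).

**Lemma 6** *Suppose that a randomized method finds a balanced point with probability at least $2/3$, for all $\omega$, $\sigma$ and choices of subgradients, using at most $M$ queries. Then $M=\Omega(\max\{T,1\}N^{d-1})$ for small $\varepsilon$.*

*Proof* Given access to $\omega$, we simulate the method with independent uniform signs. Each sign is drawn when it is first inspected.

To answer a query, list the terms of the maximum in (15), with both possible signs, in decreasing order of value. Break ties by a fixed rule. Scan the list until a term carries the true sign $\sigma_{kj}$. This term determines $\Psi$ and a subgradient of it. Each newly inspected sign ends the scan with probability $1/2$. So at most $2M$ signs are inspected in expectation over the whole run.

If $\Psi>\varphi_0+\mu h^2$, then $\Psi>\varphi$, and the query is answered without $\omega$. Otherwise let $k$ be an integer point nearest to $s/h$. We compute $\varphi$ and a subgradient from the values of $\omega$ at the $3^d$ integer points around $k$, and store these values.

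In this second case consider any $j\le T$. The larger of the two terms with index $(k,j)$ is at least $\mu h^2(d-d/4)>\mu h^2$, so the scan has passed it. Thus all $T$ signs belonging to $k$ have been inspected. The expected number of distinct such $k$ is therefore at most $2M/\max\{T,1\}$. This bound is trivial for $T=0$.

By Lemma 5, another $2^d$ evaluations find and verify a zero of $\omega$ with probability at least $2/3$. Repeating independent runs finds one with $O(1+M/\max\{T,1\})$ expected evaluations. The theorem of Chen and Teng gives the claim. □

*Proof of Theorem 3* The upper bound is Theorem 2. For the lower bound use (16), with $K_0=\mathbb R^n$, $K_1=\mathbb R^l$ and
$$T=\big\lfloor(2d+1)^{-d}\min\{n-2d,h^{-4}\}\big\rfloor .$$
Any remaining variables are unused and are set to zero in test points. We have $\max\{T,1\}=\Omega(\min\{n,\varepsilon^{-2}\})$.

If $(x,p)$ is an $\varepsilon$-pair, then for every $x'$, every $i$ and every $\tau_i>0$,
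$$f_i(x)-\varepsilon\le-f_i^*(p_i)\le f_i(\tau_ix')-\tau_i\,p_i^Tx' .$$
Taking $x'=0$ gives (i). Since $\sum_i\lambda_ip_i=0$, some $i$ has $p_i^Tx'\ge0$, which gives (ii). So $x$ is balanced, and Lemma 6 applies.

The subgradients returned in the simulation are bounded by a constant $L'$ depending only on $m$. The functions $f_i(Rx)/(RL')$ therefore form a Lipschitz instance. This rescaling changes $\varepsilon$ only by a constant factor. □

## 7 Walrasian equilibria

Consider $m$ traders and $l$ goods. The endowments $\xi_i^0\ge0$ are known and sum to $\mathbf 1$. The utilities $u_i:[0,2]^l\to[0,1]$ are concave, nondecreasing and superdifferentiable. They are nonsatiated at a fixed rate $\nu>0$:
$$u_i(\xi+\theta\mathbf 1)\ge u_i(\xi)+\nu\theta\qquad(\xi\in[0,1]^l,\ 0\le\theta\le1).$$
A query returns the value and a supergradient of one utility at one bundle.

**Definition 4** *An $\varepsilon$-equilibrium consists of prices $\pi\ge0$ with $\pi^T\mathbf 1=1$ and bundles $\xi_i\ge0$ with $\sum_i\xi_i\le\mathbf 1$. For every $i$ we require that $|\pi^T(\xi_i-\xi_i^0)|\le\varepsilon$, and that $u_i(\xi_i)\ge u_i(\xi)-\varepsilon$ for all $\xi\in[0,2]^l$ with $\pi^T\xi\le\pi^T\xi_i^0$.*

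**Theorem 4** *Fix $m\ge3$ and $\nu>0$.*

*(a) A deterministic method finds an $\varepsilon$-equilibrium with $O(l\,\varepsilon^{-(m-2)/2})$ queries. The constant depends on $m$ and $\nu$.*

*(b) Let $\nu$ and $\varepsilon$ be sufficiently small in terms of $m$, and let $2m-2\le l\le1/\varepsilon$. Then every randomized method with success probability at least $2/3$ needs $\Omega(l\,\varepsilon^{-(m-2)/2})$ queries in the worst case.*

*Proof* (a) Let $x=(x_1,\dots,x_m)\in\mathbb R^{ml}$ be the net trades. Put
$$f_i(x)=u_i(\xi_i^0)-u_i(\xi_i^0+x_i),\qquad K_0=\mathbb R^{ml},\quad K_1=\mathbb R^l_+,\quad Ax=\sum_ix_i,\quad b=0 .$$
Then $X$ is compact and (H) holds, with Slater point $x_i=\mathbf 1/(2m)-\xi_i^0$. Use Theorem 2 to find an $\varepsilon'$-pair, where $\varepsilon'=\nu\varepsilon/(2m)$.

Since $f_i^*(p_i)$ is finite, $p_i$ vanishes outside block $i$. By admissibility this block equals $-\pi/\lambda_i$ for one common vector $\pi\ge0$. Young's inequality shows that no affordable bundle is better than $\xi_i=\xi_i^0+x_i$ by more than $\varepsilon'$.

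In particular, $\xi_i+(\varepsilon/m)\mathbf 1$ is not affordable. Thus $\pi\neq0$, and after normalization $\pi^Tx_i>-\varepsilon/m$. Since $\sum_i\pi^Tx_i\le0$, also $\pi^Tx_i<\varepsilon$.

(b) Use (16) with a suitable constant multiple of $\varepsilon$ in place of $\varepsilon$, and with
$$T=\big\lfloor(2d+1)^{-d}\min\{l-2d,h^{-2}\}\big\rfloor .$$
Since $l\le1/\varepsilon$, we have $\max\{T,1\}=\Omega(l)$.

Introduce one good for each variable. Any remaining goods are worthless and belong to trader $m$. For $i\le d$, group $i$ consists of the goods $s_i$ and $t_i$. Group $1$ also contains all $z$-goods. For a net trade $\zeta$ in these goods define $J\zeta=(s,t,z)$ as follows: $s_i$ is the sum of $\zeta$ over group $i$, and every other variable is the corresponding entry of $\zeta$ divided by $4L$. The map $J$ is a linear bijection.

Traders $i$ and $m$ each own $18L\varrho$ units of the goods $s_i$ and $t_i$. Traders $1$ and $m$ each own $8Lh^2$ units of every $z$-good. There are at most $h^{-2}$ such goods. Hence, for a test point $x'$, the entries of $2J^{-1}x'$ are bounded in absolute value by these endowments. Moreover, every net trade leading to a bundle of at most twice the total supply has $|J\zeta|=O(\varrho)$, with a constant independent of $R$. So $|J\zeta|\le R$ if $R$ was chosen large enough.

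Trader $m$ values a net trade by $-f_m(J\zeta)$. Trader $i\le d$ values it by $-f_i(-J\zeta)$, which depends only on group $i$. By the Lipschitz bounds after (16), each trader's marginal utility is at least $1/4$ for the goods in the groups that the trader owns, and zero for the others. Change the units so that all supplies are one, and rescale the utilities affinely by a constant factor. This gives an economy of the required kind, with a rate $\nu$ depending only on $m$.

Let $\zeta_1,\dots,\zeta_m$ be the net trades of an $\varepsilon$-equilibrium, and put $x=J\zeta_m$. On group $i$ we have $\zeta_i\le-\zeta_m$, because nobody else owns these goods. So the utility of each trader $i$, before rescaling, is at most $-f_i(x)$. Since not trading is affordable, $x$ satisfies (i).

For a test point $x'$, assign $J^{-1}x'$ to trader $m$ and the group-$i$ part of $-J^{-1}x'$ to trader $i\le d$. These trades sum to zero, so the trade of some trader $i$ has nonpositive value. Its multiple by $\tau_i\in(0,2]$ is affordable and has utility $-f_i(\tau_ix')$. This gives (ii). Thus $x$ is balanced, and Lemma 6 completes the proof. □
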